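# Sharp anchor distances for Halpern-type iterations with subgradient projections in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient projection of a continuous convex function $f$ on a Hilbert space is quasi-nonexpansive, but it may violate the demiclosedness hypothesis of the usual strong convergence theorems. Let $\rho(f)$ be the supremum of the radii of the balls on which $f$ is bounded. We consider the Halpern-type forward-backward scheme of Wu, Cheng and Qu on the whole space, with a subgradient projection as its quasi-nonexpansive mapping. Under the usual parameter conditions, it converges strongly whenever the limiting anchor is at distance less than $2\rho(f)$ from the solution set. The constant $2$ cannot be increased. Without the monotone operators, the best constant independent of the relaxation parameters is $2\sqrt2$. For a fixed relaxation parameter $\beta\in[0,1)$, it is $\sqrt{8/(1-\beta)}$ among functions taking a negative value, and among all functions if $\beta\le 1/17$.

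**MSC:** 47H05; 47H09; 47J25; 90C25

**Keywords:** subgradient projection; Halpern iteration; maximal monotone operator; radius of boundedness

## 1 Introduction

Throughout, $H$ is a real Hilbert space. A mapping $T:H\to H$ with a fixed point is *quasi-nonexpansive* if it does not increase the distance to any of its fixed points. The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ force $Tx=x$. A mapping $A:H\to H$ is *$\kappa$-inverse strongly monotone*, where $\kappa>0$, if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y$. The resolvent of a maximal monotone operator $B$ is $J_{\lambda B}=(I+\lambda B)^{-1}$.

Halpern [1] obtained strong convergence to fixed points by averaging each iterate with an anchor. Takahashi *et al.* [2] combined this device with forward-backward steps, and Chuang *et al.* [3] treated quasi-nonexpansive mappings and perturbed anchors. Wu *et al.* [4] then studied the scheme

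$$
\begin{cases}
y_n=\alpha_nu_n+(1-\alpha_n)J_{\lambda_nB}(x_n-\lambda_nAx_n),\\
z_n=J_{\psi_nD}(y_n-\psi_nCy_n),\\
x_{n+1}=\beta_nx_n+(1-\beta_n)Tz_n,
\end{cases}\tag{1.1}
$$

where $u_n\to u$. Assuming that $I-T$ is demiclosed at zero, they proved strong convergence to the point of $\operatorname{Fix}(T)\cap(A+B)^{-1}0\cap(C+D)^{-1}0$ nearest to $u$.

Their motivating example of a quasi-nonexpansive mapping is Polyak's subgradient projection [5]. Given a continuous convex $f:H\to\mathbb R$ with $\{f\le0\}\ne\emptyset$ and a selection $s$ of $\partial f$, it is defined by

$$
Gx=x-\frac{f(x)}{\|s(x)\|^2}\,s(x)\quad\text{if }f(x)>0,\qquad Gx=x\quad\text{otherwise}.
$$

Their theorem does not cover this example in general. The mapping $I-G$ is demiclosed at zero when $f$ is bounded on bounded sets (see [6, Lemma 5.1] and [7, Example 3.5]), but Bauschke *et al.* [8] showed that continuity alone is insufficient. They avoided demiclosedness through a different algorithm, which projects onto an intersection of accumulated half-spaces.

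We keep the scheme (1.1) and ask how far the anchor may be from the solution set before convergence can be lost. The relevant unit of length is the *radius of boundedness*

$$
\rho(f)=\sup\{r>0: f\text{ is bounded on some ball of radius }r\}\in(0,\infty].
$$

Boundedness on bounded sets means $\rho(f)=\infty$. The function $\sum_j j\,x(j)^{2j}$ on $\ell^2$ (compare [9, Example 7.11]) has $\rho(f)=1$.

We prove that the critical distance is $2\rho(f)$ for (1.1). It is $2\sqrt2\,\rho(f)$ for the classical iteration $x_{n+1}=G(\alpha_nu+(1-\alpha_n)x_n)$. The two constants differ because subgradient steps pay a definite price for moving the iterates away from compact sets, whereas a monotone operator can do so almost without loss. We have not found either threshold in the literature.

Section 2 provides the lemmas. Section 3 proves the convergence theorems, and Section 4 shows that their constants are optimal in the sense just described.

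## 2 Preliminaries

We write $P_K$ for the metric projection onto a closed convex set $K$, and $\mathbb B(x,r)$ for a closed ball. The function $f$ is continuous and convex, $L_c=\{f\le c\}$, and $L_0\neq\emptyset$. If $f(y)>0$ and $d=y-Gy$, the subgradient inequality gives

$$
\langle d,y-q\rangle\ge\Big(1-\frac{f(q)}{f(y)}\Big)\|d\|^2\qquad(q\in H).\tag{2.1}
$$

In particular, $\|Gy-q\|^2\le\|y-q\|^2-\|y-Gy\|^2$ for all $y\in H$ and $q\in L_0$.

**Lemma 2.1** *If $Q$ is compact and $r<\rho(f)$, then $f$ and $\partial f$ are bounded on $\{x:\operatorname{dist}(x,Q)\le r\}$.*

*Proof* Choose $r<r_1<r_2$ with $f$ bounded on a ball $\mathbb B(q_0,r_2)$, and put $\theta=r_1/r_2$. For $q\in Q$ and $\|w\|\le r_1$, convexity gives

$$
f(q+w)\le\theta f(q_0+w/\theta)+(1-\theta)f\Big(\frac{q-\theta q_0}{1-\theta}\Big).
$$

The right side is bounded above, and $f$ has a continuous affine minorant. Thus $f$ is bounded on the $r_1$-neighborhood of $Q$, which bounds its subgradients on the $r$-neighborhood. □

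**Lemma 2.2** *If $Q$ is compact, then $\{P_{L_c}q:q\in Q,\ c\ge0\}$ is relatively compact.*

*Proof* For $0\le c\le c'$ we have

$$
\|P_{L_c}q-P_{L_{c'}}q\|^2\le\operatorname{dist}(q,L_c)^2-\operatorname{dist}(q,L_{c'})^2 .
$$

Hence $P_{L_{c_j}}q$ converges whenever $\{c_j\}$ is monotone. Every sequence $(q_j,c_j)$ has a subsequence with $q_j$ convergent and $c_j$ monotone, and projections are nonexpansive. □

The next lemma is standard; see [10] for the facts about maximal monotonicity.

**Lemma 2.3** *Let $A$ be $\kappa$-inverse strongly monotone, let $B$ be maximal monotone, and put $\hat x=J_{\lambda B}(x-\lambda Ax)$. For $p\in(A+B)^{-1}0$,*

$$
\|\hat x-p\|^2\le\|x-p\|^2-\Big(1-\frac{\lambda}{2\kappa}\Big)\|x-\hat x\|^2 .
$$

*If $x_j\rightharpoonup x$ and $x_j-\hat x_j\to0$, with step sizes $\lambda_j$ bounded away from zero, then $x\in(A+B)^{-1}0$.*

*Proof* Put $e=Ax-Ap$. Firm nonexpansiveness of the resolvent gives

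$$
\|\hat x-p\|^2\le\|x-p\|^2-\|x-\hat x\|^2+2\lambda\langle x-\hat x,e\rangle-2\lambda\kappa\|e\|^2 .
$$

Maximizing over $e$ proves the inequality. Next, $(x_j-\hat x_j)/\lambda_j-Ax_j+A\hat x_j$ belongs to $(A+B)\hat x_j$ and tends to zero. The operator $A+B$ is maximal monotone, so its graph is sequentially weak-strong closed. □

We use the following variant of Maingé's device [11].

**Lemma 2.4** *Let $\{E_n\}$ be bounded and nonnegative, and let $\gamma_n>0$ with $\sum\gamma_n=\infty$. Along some subsequence of indices, $E_{n+1}\to\limsup_jE_j$ and $\liminf(E_{n+1}-E_n)/\gamma_n\ge0$.*

*Proof* Otherwise there are $\eta>0$ and $N$ such that, for $n\ge N$, the inequality $E_{n+1}>\limsup_j E_j-\eta$ implies $E_n>E_{n+1}+\eta\gamma_n$. Descending induction then gives $E_N\ge\eta\sum_{j=N}^n\gamma_j$ for arbitrarily large $n$, which is impossible. □

The last two lemmas serve the examples, which live in $H=\mathbb R\times\ell^2$. We write $x=(a,v)$, with coordinates $v(j)$ and unit vectors $e_j$ for $j\ge1$, and put $e_0=(1,0)$. Let $\ell^2_+$ be the nonnegative cone, let $v^-$ be the negative part of $v$, and set $|v|_m=(\sum_{j\le m}v(j)^2)^{1/2}$. If $v\in\ell^2_+$ and $v(j)=0$, then $-\sigma e_j$ is a subgradient of $\|v^-\|$ at $v$ for every $\sigma\in[0,1]$.

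**Lemma 2.5** *Let $I_k\subset\mathbb N$ be nonempty finite sets with $\min I_k\to\infty$, and let $1\le M_k\to\infty$. Let $\Pi_k$ project onto $\operatorname{span}\{e_j:j\in I_k\}$, and let $f_0$ be convex and Lipschitz. Put*

$$
h_k(x)=e^{M_k(\|\Pi_kx\|-1)}-1,\qquad h=\sup_kh_k,\qquad f=\max\{f_0,h\}.\tag{2.2}
$$

*Then $f$ is continuous and convex, and $\rho(f)=1$. Wherever $h(y)>\max\{f_0(y),0\}$, one can select $s(y)$ so that, for some $k$ with $\|\Pi_ky\|>1$, the vector $y-Gy$ is a positive multiple of $\Pi_ky$ of length at most $1/M_k$.*

*Proof* On any fixed ball of radius $1/2$, all but finitely many $h_k$ are negative. Thus $h$ is locally bounded above, hence continuous, and the supremum is attained wherever it is positive. Select the gradient of a maximizing $h_k$, and note that $h_k/\|\nabla h_k\|\le1/M_k$.

Finally, $h\le0$ on $\mathbb B(0,1)$, while $h$ is unbounded on $\mathbb B(0,r)$ for every $r>1$. Lemma 2.1 gives $\rho(f)=1$. □

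We always make this selection and call the result a *barrier step of index $k$*. It leaves $a$ unchanged and multiplies each $v(j)$ by a number in $(0,1]$.

The idea of turning a vector through successive coordinate planes comes from the examples of weak but not strong convergence in [12–14]. We need a version that loses almost no norm, uniformly on a whole cone.

**Lemma 2.6** *Let $t\in(0,1]$ and $\eta\in(0,1/4)$. There is a positively homogeneous, $1$-inverse strongly monotone mapping $A:\ell^2\to\ell^2$ with the following properties, where $S=I-tA$.*

(a) *$A^{-1}0=\{0\}$ and $\|Av\|\le\eta\|v\|$. Moreover, $(Av)(j)$ depends only on the coordinates $v(i)$ with $|i-j|\le1$.*

(b) *For $\sigma\in[0,1]$, the mapping $I-\sigma A$ is nonexpansive and preserves $\ell^2_+$. On $\ell^2_+$ it increases none of the seminorms $|\cdot|_m$.*

(c) *$\|S^nv\|\ge(1-4\eta)\|v\|$ for all $v\in\ell^2_+$ and all $n$.*

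(d) *For each $m$, $\|AS^nv\|+|S^nv|_m\to0$ uniformly on bounded sets.*

*Proof* For $\delta\in(0,1]$ and $w=(\xi,\zeta)\in\mathbb R^2$, put

$$
\nu=\frac{(\xi-\delta\zeta)^+}{1+\delta^2},\qquad Fw=(\xi-\nu,\,-\delta\nu).
$$

Then $I-F$ is the resolvent of the sum of the skew map $w\mapsto\delta(\zeta,-\xi)$ and the normal cone of $\{\xi\ge0\}$. So $F$ is firmly nonexpansive, and it is positively homogeneous. Direct computation gives

$$
\langle Fw,w\rangle=\|Fw\|^2,\qquad|\xi|\le(1+1/\delta)\|Fw\|.\tag{2.3}
$$

On the nonnegative quadrant we also have $0\le\nu\le\xi$ and $\|Fw\|\le\delta\|w\|$.

Consider an orbit $w_{n+1}=w_n-\sigma Fw_n$, with $\sigma\in(0,1]$, starting in the unit ball of the quadrant. It stays there, its first coordinate decreases, and its second increases. Hence $\sum\sigma\|Fw_n\|\le2$, and

$$
\|w_0\|^2-\|w_n\|^2\le\sum_l2\sigma\|Fw_l\|^2\le4\delta .
$$

By (2.3) the first coordinate tends to zero. By Dini's theorem this is uniform in $w_0$.

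Put $\eta_j=2^{-j}\eta$. Let $F_j$ act as $F$, with $\delta=\eta_j^2/4$, on coordinates $j,j+1$, and as zero on the others. Set $\varepsilon_1=\eta/2$. Given $\varepsilon_j$, choose $N_j\ge1$ so that $N_j$ steps with $\sigma=t\varepsilon_j$ make the first coordinate of every such orbit at most $\eta_j$. Then set $\varepsilon_{j+1}=\min\{\varepsilon_j/2,\eta_j/(2N_j)\}$. Define $A=\sum_j\varepsilon_jF_j$.

Since $\sum\varepsilon_j\le\eta$, the mapping $A$ is firmly nonexpansive and $I-\sigma A$ is a convex combination of $I$ and the mappings $I-F_j$. Together with (2.3) and the identity $\langle Av,v\rangle=\sum\varepsilon_j\|F_jv\|^2$, this proves (a) and (b).

For (c), let $V_j=\{v\in\ell^2_+:\|v\|\le1,\ v(i)=0\text{ for }i<j\}$. On $V_j$ we have $F_i=0$ for $i<j$. For $v\in V_j$, the orbits of $S$ and of $I-t\varepsilon_jF_j$ therefore differ by at most $2\varepsilon_{j+1}N_j\le\eta_j$ after $N_j$ steps. Deleting the $j$th coordinate from the endpoint of the second orbit gives $v'\in V_{j+1}$ with

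$$
\|S^{N_j}v-v'\|\le2\eta_j,\qquad\|v'\|\ge\|v\|-2\eta_j .
$$

Repeating this and using nonexpansiveness, we get $\|S^{N_1+\dots+N_j}v\|\ge\|v\|-4\eta$ for $v\in V_1$ and all $j$. Since $\|S^nv\|$ is nonincreasing, homogeneity yields (c).

For (d), the numbers $\|AS^nv\|$ are nonincreasing and $t\sum_n\|AS^nv\|^2\le\|v\|^2$. So they tend to zero uniformly on bounded sets. Now use (2.3) and $\varepsilon_j\|F_jw\|^2\le\|Aw\|\|w\|$. □

## 3 Strong convergence theorems

In this section the selection $s$ is arbitrary. We write $t_n=1-\beta_n$ and $\gamma_n=\alpha_nt_n$.

**Theorem 3.1** *Let $A,C:H\to H$ be $\kappa_1$- and $\kappa_2$-inverse strongly monotone, respectively, and let $B,D$ be maximal monotone. Assume that*

$$
\Omega=L_0\cap(A+B)^{-1}0\cap(C+D)^{-1}0\ne\emptyset .
$$

*Let $\{x_n\}$ be generated by (1.1) with $T=G$ from any $x_1\in H$, where*

(c1) *$\alpha_n\in(0,1)$, $\beta_n\in[0,1)$, $\alpha_n\to0$ and $\sum\gamma_n=\infty$;*

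(c2) *$u_n\to u$;*

(c3) *$0<\inf\lambda_n\le\sup\lambda_n<2\kappa_1$ and $0<\inf\psi_n\le\sup\psi_n<2\kappa_2$.*

*If $\operatorname{dist}(u,\Omega)<2\rho(f)$, then $x_n\to P_\Omega u$.*

*Proof* Translate so that $P_\Omega u=0$. Put $\hat x_n=J_{\lambda_nB}(x_n-\lambda_nAx_n)$ and $d_n=z_n-Gz_n$. By (2.1) and Lemma 2.3,

$$
\|x_{n+1}\|\le(1-\gamma_n)\|x_n\|+\gamma_n\|u_n\|,
$$

so all the sequences are bounded. The same estimates give, for some $c_0>0$,

$$
\begin{aligned}
\|x_{n+1}\|^2\le{}&\|x_n\|^2+2\gamma_n\big(\langle u,\hat x_n\rangle-\|\hat x_n\|^2\big)+o(\gamma_n)\\
&-t_n\big(c_0\|x_n-\hat x_n\|^2+c_0\|y_n-z_n\|^2+\|d_n\|^2\big).
\end{aligned}\tag{3.1}
$$

Let $R=\limsup\|x_n\|$, and let $\mathcal N$ be the set of indices supplied by Lemma 2.4 for $E_n=\|x_n\|^2$. Dividing (3.1) first by $t_n$ and then by $\gamma_n$, we find that, along $\mathcal N$,

$$
x_n-\hat x_n\to0,\quad y_n-z_n\to0,\quad d_n\to0,\quad\|x_n\|\to R,\quad\liminf\langle u,x_n\rangle\ge R^2.\tag{3.2}
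$$

The distance hypothesis has not been used so far. By (3.2),

$$
\limsup_{n\in\mathcal N}\|z_n-u/2\|\le\|u\|/2<\rho(f).
$$

Lemma 2.1 shows that $s(z_n)$ is bounded along $\mathcal N$, so $f(z_n)^+=\|d_n\|\|s(z_n)\|\to0$. Let $\bar x$ be a weak cluster point of $\{x_n\}_{n\in\mathcal N}$. Weak lower semicontinuity and Lemma 2.3 give $\bar x\in\Omega$. Therefore $R^2\le\langle u,\bar x\rangle\le0$. □

Without the monotone operators, convergence persists to a greater distance.

**Theorem 3.2** *Assume (c1) and (c2), and let $t\in(0,1]$ satisfy $1-\beta_n\le t$ for all large $n$. From any $x_1\in H$, define*

$$
y_n=\alpha_nu_n+(1-\alpha_n)x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Gy_n.\tag{3.3}
$$

*Put $U=\operatorname{dist}(u,L_0)$. Then $x_n\to P_{L_0}u$ under either of the following conditions:*

(i) *$U^2<\min\{8/t,\,17/2\}\,\rho(f)^2$;*

(ii) *$\inf f<0$ and $U^2<(8/t)\,\rho(f)^2$.*

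*Proof* By Theorem 3.1 we may assume $U>0$. Translate so that $P_{L_0}u=0$. Fix a finite $r\in(0,\rho(f))$ for which the assumed inequality still holds with $r$ in place of $\rho(f)$. Put

$$
\mu=2/t-1\ge1,\qquad c=2r^2/t-U^2/4>0 .
$$

Suppose that $R=\limsup\|x_n\|>0$. We have (3.2), now with $d_n=y_n-Gy_n$. Let $R_0$ bound the norms of $u,u_n,x_n,y_n$. Since $\langle u,\cdot\rangle\le0$ on $L_0$, weak compactness gives

$$
\sup\{\langle u,y\rangle:\|y\|\le R_0,\ f(y)\le\varepsilon\}\to0\qquad(\varepsilon\downarrow0).\tag{3.4}
$$

In particular, $\liminf_{n\in\mathcal N}f(y_n)>0$.

Set $\Lambda=1+(1+\mu)R^2/\min\{c,R^2\}$. A *block* is an integer interval $[m,n]$ with $m$ large and $\sum_{m\le l<n}\gamma_l\le\Lambda$. On a block, define

$$
w_j=\prod_{m\le l<j}(1-\gamma_l)^{-1},\quad X_j=w_jx_j,\quad a_j=\frac{\langle X_j,u\rangle}{U},\quad\Gamma_j=\sum_{m\le l<j}w_{l+1}^2t_l^2\|d_l\|^2 .
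$$

By (3.1), the sums $\sum t_l\|d_l\|^2$ over blocks are uniformly bounded. So are the four quantities just defined.

*Step 1: an energy estimate.* We have

$$
X_{l+1}=X_l+(w_{l+1}-w_l)u_l-w_{l+1}t_ld_l .
$$

Also $\|x_l-y_l\|=O(\alpha_l)$, $\langle d_l,y_l\rangle\ge\|d_l\|^2$ and $t_l(2-t_l)\ge\mu t_l^2$. Expanding the square gives

$$
\|X_{l+1}\|^2+\mu\Gamma_{l+1}\le\|X_l\|^2+\mu\Gamma_l+2Ua_l(w_{l+1}-w_l)+\epsilon_l.\tag{3.5}
$$

Here and below, $\epsilon_l$ denotes a nonnegative term of size $O(\gamma_l(\alpha_l+\|d_l\|+\|u_l-u\|))$. By the Cauchy-Schwarz inequality, $\sum\epsilon_l\to0$ uniformly over blocks as $m\to\infty$.

*Step 2: comparison with a compact set.* For $i\le j$ in a block, put

$$
D_{ij}=\|X_i\|^2-a_i^2+\Gamma_j-\Gamma_i\ge0 .
$$

Fix $\varepsilon>0$. In case (i), consider only blocks with $f(y_l)>\varepsilon$ for $m<l<n$. In case (ii), consider all blocks. We claim that there is $\delta>0$ such that, for all sufficiently large $m$,

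$$
r^2w_j^2\le D_{ij}+\varepsilon\qquad\text{whenever }f(y_j)>\varepsilon\text{ and }\|d_j\|\le\delta.\tag{3.6}
$$

In case (i), choose a ball $\mathbb B(q^*,r_0)\subset L_\varepsilon$ with $q^*=0$. In case (ii), choose a ball $\mathbb B(q^*,r_0)\subset L_0$. For $m<l<n$, (2.1) gives $\langle d_l,y_l-q^*\rangle\ge\max\{r_0\|d_l\|,\|d_l\|^2\}$. Hence

$$
\|x_{l+1}-q^*\|^2\le\|x_l-q^*\|^2+O(\gamma_l)-r_0t_l\|d_l\| .
$$

Thus $\sum_{m\le l<n}t_l\|d_l\|$ is bounded by a constant independent of the block.

Fix a small $\theta>0$. Start from $q_i=P_{\mathbb Ru}x_i$, and define

$$
\hat q_l=\begin{cases}P_{L_{f(y_l)}}q_l&\text{if }\langle d_l,y_l-q_l\rangle<-\theta\|d_l\|,\\ q_l&\text{otherwise},\end{cases}
\qquad q_{l+1}=(1-\gamma_l)\hat q_l+\gamma_lu .
$$

All these points lie in $\mathbb B(0,R_0)$, and in both cases $\langle d_l,y_l-\hat q_l\rangle\ge-\theta\|d_l\|$.

When a projection is made, (2.1) gives $\langle d_l,y_l-\hat q_l\rangle\ge0$, so $\|q_l-\hat q_l\|>\theta$. Since $y_l\in L_{f(y_l)}$, it follows that $\|y_l-\hat q_l\|^2\le\|y_l-q_l\|^2-\theta^2$. For large $m$, therefore,

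$$
\|x_l-\hat q_l\|^2\le\|x_l-q_l\|^2-\theta^2/2 .
$$

Now square and sum the identity

$$
w_{l+1}(x_{l+1}-q_{l+1})=w_l(x_l-\hat q_l)+(w_{l+1}-w_l)(u_l-u)-w_{l+1}t_ld_l .
$$

If $\nu$ projections are made before time $j$, we obtain

$$
w_j^2\|x_j-q_j\|^2+\nu\theta^2/2\le D_{ij}+O\Big(\theta\sum t_l\|d_l\|\Big)+\sum\epsilon_l\le D_{ij}+\varepsilon,\tag{3.7}
$$

provided $\theta$ is small and $m$ is large. In particular, $\nu$ has a bound independent of the block.

Thus $q_j$ arises from the segment $\mathbb Ru\cap\mathbb B(0,R_0)$ by boundedly many operations, each consisting of a projection onto a level set followed by a convex combination with $u$. By Lemma 2.2, all possible points $q_j$ lie in one compact set $Q$.

Fix $r'\in(r,\rho(f))$. The conditions in (3.6) give $\|s(y_j)\|>\varepsilon/\delta$. For small $\delta$, Lemma 2.1 then gives $\operatorname{dist}(y_j,Q)>r'$. So $\|x_j-q_j\|\ge r$ for large $m$, and (3.7) proves (3.6).

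*Step 3: a decreasing quantity.* For each large $k$, apply Step 2 with $\varepsilon=1/k$, obtaining $\delta_k$. Choose $n\in\mathcal N$, and let $m'$ be the least index for which $\sum_{m'\le l<n}\gamma_l\le\Lambda$. Take $n$ so large that (3.6) applies from $m'$ onward and

$$
m'\ge k,\qquad f(y_n)>1/k,\qquad\|d_n\|\le\delta_k,\qquad\sup_{l\ge m'}\alpha_l\le\delta_k^2/k .
$$

In case (ii), put $m=m'$. In case (i), let $m$ be the last index in $[m',n)$ with $f(y_m)\le1/k$, or $m'$ if there is none. We work on the block $[m,n]$. From now on, $o(1)$ refers to $k\to\infty$ and is uniform over its indices.

Call $l$ *steep* if $f(y_l)>1/k$ and $\|d_l\|\le\delta_k$. The index $n$ is steep. The sum of $\gamma_l$ over the indices with $\|d_l\|>\delta_k$ is at most $k^{-1}\sum t_l\|d_l\|^2=o(1)$.

For any $i$ in the block and $l\ge i$, put $W_l=w_l^{-2}(\|X_l\|^2+\mu D_{il})$. By (3.5),

$$
W_{l+1}\le W_l+2\gamma_l(Ua_l/w_l-W_l)+\epsilon_l.\tag{3.8}
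$$

If $l$ is steep, apply (3.6) to both $D_{il}$ and $D_{ll}$. This gives $W_l\ge(a_l/w_l)^2+(1+\mu)r^2-o(1)$, so the bracket in (3.8) is at most $-c+o(1)$. If $f(y_l)\le1/k$, the bracket is at most $-W_l+o(1)$, by (3.4). The remaining indices have total weight $o(1)$. Summing (3.8) yields

$$
W_j\ge W_n-o(1)\ge R^2+\mu r^2-o(1)\qquad(i\le j\le n).\tag{3.9}
$$

Take $i=m$ and insert (3.9) into (3.8). We get

$$
0\le W_n\le(1+\mu)R^2-2\min\{c,R^2\}\sum_{m\le l<n}\gamma_l+o(1).
$$

If $m=m'$, the sum exceeds $\Lambda-1$, which is impossible for large $k$. This finishes case (ii). In case (i), it shows that $f(y_m)\le1/k$ for large $k$.

*Step 4: the final contradiction in case (i).* For $m<l<n$, convexity gives $f(y_m/w_l)\le1/k<f(y_l)$. Hence $\langle d_l,y_l-y_m/w_l\rangle\ge0$, and this also holds for $l=m$. Consequently

$$
\|X_{l+1}-y_m\|\le\big(\|X_l-y_m\|^2+\Gamma_{l+1}-\Gamma_l+\epsilon_l\big)^{1/2}+(w_{l+1}-w_l)\|u_l\| .
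$$

Induction and (3.4) give

$$
a_j\le U(w_j-1)+\sqrt{\Gamma_j}+o(1).\tag{3.10}
$$

Let $b$ be the maximum of $0$ and the numbers $a_j-U(w_j-1)$ over steep $j$. If $b>0$, let $i$ be a steep index attaining it; otherwise let $i=m$. Put

$$
\Psi(w)=\big(U(w-1)+b\big)^2,\qquad\Delta=R^2-(1+\mu)b^2 .
$$

Then $a_i^2\ge\Psi(w_i)$, and $\Gamma_i\ge b^2-o(1)$ by (3.10). The indices that are not steep have total weight $o(1)$, so summing (3.5) gives

$$
\|X_j\|^2+\mu\Gamma_j\le R^2+\Psi(w_j)-b^2+o(1).
$$

It follows that $D_{ii}\le\Delta+o(1)$ and that, for $j\ge i$,

$$
\|X_j\|^2\le\Psi(w_j)+\Delta+o(1),\qquad w_j^2W_j\le\Psi(w_j)+(1+\mu)\Delta+o(1).\tag{3.11}
$$

Applying (3.6) to $D_{nn}$ and using (3.2), we get $r^2\le R^2-R^4/U^2<R^2$. We also have $r^2w_i^2\le\Delta+o(1)$. This follows from (3.6) when $b>0$, and from $r<R$ when $b=0$.

Pass to a subsequence along which $b,\Delta,w_i,w_n$ converge, and use the same letters for their limits. Put $w=\min\{w_n,\sqrt\Delta/r\}\ge w_i\geq1$. We claim that

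$$
R^2w^2\le\Psi(w)+\Delta.\tag{3.12}
$$

If $w=w_n$, this is the first inequality in (3.11) at $j=n$. Otherwise $r^2w^2=\Delta$. Since $w_{l+1}-w_l=o(1)$, we can choose $j\in[i,n]$ with $w_j\to w$. Then (3.12) follows from (3.9) and the second inequality in (3.11).

As $R^2\ge\Delta+2b^2$, (3.12) implies

$$
\Delta(w^2-1)\le\big(U(w-1)+b\big)^2-2b^2w^2\le\frac{U^2(w-1)^2w^2}{w^2-1/2}.
$$

If $w=1$, then $b=0$ and $\Delta=R^2>r^2$, so $w_n=1$. The definition of $b$ now gives $\limsup a_n\le0$, contrary to (3.2).

Hence $\tau=w-1>0$. Since $\Delta\ge r^2w^2$, we conclude that

$$
\frac{U^2}{r^2}\ge\frac{(w+1)(w^2-1/2)}{w-1}=\tau^2+4\tau+\frac92+\frac1\tau>\frac{17}2 .
$$

This contradicts the choice of $r$. □

Taking $t=1$ gives a bound independent of the relaxation parameters.

**Corollary 3.3** *Under (c1) and (c2), the sequence (3.3) converges strongly to $P_{L_0}u$ whenever $\operatorname{dist}(u,L_0)<2\sqrt2\,\rho(f)$.*

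## 4 Sharpness of the constants

In this section $H=\mathbb R\times\ell^2$, $u_n=u=(U,0)$, $\beta_n=\beta\in[0,1)$ and $t=1-\beta$. We now write $x_n=(a_n,v_n)$ and, as before, $d_n=y_n-Gy_n$. Both examples satisfy $\rho(f)=1$, and the solution nearest to $u$ is $0$. Also $\|x_1\|\le U$, so $\|x_n\|\le U$ for all $n$.

**Theorem 4.1** *Let $U>0$ satisfy $(1-\beta)U^2>8$, and let $\{\alpha_n\}$ be any sequence satisfying (c1). There are a continuous convex $f$ and a selection $s$ such that*

$$
\rho(f)=1,\qquad\inf f<0,\qquad\operatorname{dist}(u,L_0)=U,
$$

*and the sequence (3.3) starting at $u$ has no weak cluster point in $L_0$.*

*Proof* Fix a small $\eta\in(0,1/2)$. The $O$-constants below depend only on $U$ and $t$. Choose $n_0$ with $\alpha_n\le\eta$ for $n\ge n_0$. Then choose $\sigma\in(0,\eta]$ with $n_0\sigma^2U^2\le1$, and $\Lambda$ with $Ue^{1-\Lambda}\le\eta$. Put $\tau_n=\sum_{l<n}\gamma_l$. Define $f$ by (2.2), for $k\ge0$, with

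$$
f_0(a,v)=\sigma a+\sqrt{1-\sigma^2}\,\|v^-\|,\qquad I_k=\{j:k-\Lambda\le\tau_j<k+1\},
$$

$$
M_k=2^{k+1}\eta^{-1}\,\#\{n:\tau_n<k+1+\Lambda\}.
$$

Then $f(-e_0)<0$ and $0\in L_0\subset\{a\le0\}$, so $P_{L_0}u=0$.

When step $n$ is not a barrier step, select

$$
s(y_n)=\sigma e_0-\sqrt{1-\sigma^2}\,e_n ,
$$

and call the step a *cut*. By induction, $0<a_n\le U$, and $v_n\in\ell^2_+$ is supported in $[1,n-1]$. So this vector is a subgradient. Each cut creates a new coordinate, which remains positive. The points $y_n$ at cuts are therefore distinct, and our choices extend to a selection.

Once created, a coordinate is multiplied by at most $1-\gamma_l$ at each later step $l$. This has two consequences. First, $\|\Pi_ky_n\|\le\eta$ when $\tau_n\ge k+1+\Lambda$. By the choice of $M_k$, the total length of all barrier steps is then at most $\eta$. Second, for $k=\lfloor\tau_n\rfloor$, the part of $v_n$ outside $I_k$ has norm at most $\eta$.

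At a cut, $h_k(y_n)\le f_0(y_n)\le U$, so $\|\Pi_ky_n\|\le1+U\eta$. For $n\ge n_0$ this gives $\|v_n\|\le1+O(\eta)$ at cuts. A cut increases $\|v_n\|^2$ by at most $\sigma^2U^2$, and a barrier step does not increase it. Since $\|v_n\|\le1$ for $n\le n_0$, we obtain

$$
\|v_n\|^2\le1+O(\eta)\qquad\text{for all }n.\tag{4.1}
$$

Put $\lambda=2/(t(1-\sigma^2))$ and $V(a,v)=a^2+\lambda\|v\|^2$. For $x'=(a',v')=(1-\gamma_n)x_n+\gamma_nu$, convexity gives

$$
V(x')\ge(1-2\gamma_n)V(x_n)+2\gamma_nUa_n.\tag{4.2}
$$

At a cut, $\|d_n\|\ge\sigma a'$, and therefore

$$
a_{n+1}^2\ge a'^2-2t\|d_n\|^2,\qquad\lambda\|v_{n+1}\|^2=\lambda\|v'\|^2+2t\|d_n\|^2 .
$$

Thus $V(x_{n+1})\ge V(x')$ at a cut. At a barrier step, $V(x_{n+1})\ge V(x')-2\lambda U\|d_n\|$.

Since $U^2/4>2/t$, (4.1) shows that for small $\eta$,

$$
V(x_n)\ge U^2/2-2\lambda U\eta\quad\Longrightarrow\quad a_n\ge U/2 .
$$

Moreover $a_{n_0}\ge(1-\sigma^2)^{n_0}U\ge7U/8$, so $V(x_{n_0})\ge U^2/2$. Induction with (4.2) now shows that, for $n\ge n_0$, the value $V(x_n)$ is at least $U^2/2$ minus $2\lambda U$ times the total length of the earlier barrier steps. Hence $a_n\ge U/2$ for all $n\ge n_0$, whereas $L_0\subset\{a\le0\}$. □

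**Theorem 4.2** *Let $U>2$ and $\beta\in[0,1)$, and take $B=C=D=0$ and $\lambda_n=\psi_n=1$. There are a continuous convex $f$, a selection $s$, a $1$-inverse strongly monotone $A$, a sequence $\{\alpha_n\}$ satisfying (c1), and a point $x_1$ such that*

$$
\rho(f)=1,\qquad\operatorname{dist}(u,\Omega)=U,
$$

*and the sequence (1.1) with $T=G$ has no weak cluster point in $\Omega$.*

*Proof* The iteration will repeat a cycle of three phases. Subgradient steps first turn part of $a$ into the coordinate $v(1)$. The operator $A$ then carries this part to distant coordinates. Finally, the anchor restores $a$.

*Step 1: the data.* Choose $\phi\in(0,1/4)$ with $U\sin\phi<1/2$ and $(3-\cos\phi)/(1+\cos\phi)<U^2/4$. The function

$$
\Phi(a)=U-\frac{U-a\cos\phi}{\sqrt{1+a^2\sin^2\phi}}
$$

is increasing on $[0,U]$, and the second condition on $\phi$ says that $\Phi(U/2)>U/2$.

We next take $N$ large, and then $\eta$ small and $k_0$ large. The $O$-constants depend only on $U$ and $t$. The symbol $o(1)$ refers to $\eta\to0$ and $k_0\to\infty$ with $N$ fixed, uniformly over cycles.

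Let $A$ be given by Lemma 2.6, extended by $A(a,v)=(0,Av)$. Put $\omega(a,v)=a+iv(1)\in\mathbb C$ and

$$
g(\omega)=\max_{|\vartheta|\le1}\operatorname{Re}\big[(1+iN)e^{-(N+i)\vartheta}\omega\big],\qquad f_0(x)=g(\omega(x))+2N\|v^-\| .
$$

For $\omega=|\omega|e^{i\theta}\ne0$ with $0\le\theta<1$, the expression being maximized has derivative $(1+N^2)|\omega|e^{-N\vartheta}\sin(\theta-\vartheta)$. So the maximum occurs at $\vartheta=\theta$, and

$$
g(\omega)=|\omega|e^{-N\theta},\qquad\|\nabla g\|=e^{-N\theta}\sqrt{1+N^2}\le2N,\qquad\frac{g\,\nabla g}{\|\nabla g\|^2}=\frac{\omega}{1+iN}.\tag{4.3}
$$

Put $N'=\lceil N/t\rceil$, $C_0=\lceil t^{-1}\log U\rceil$, $K_{k_0-2}=N'+1$ and $K_{k_0-1}=N'+2$. For $k\ge k_0$, use Lemma 2.6(d) to choose $p_k\ge1$ with

$$
\|AS^{p_k}v\|+|S^{p_k}v|_{K_{k-1}}\le k^{-3}\qquad(\|v\|\le U),
$$

and set $K_k=K_{k-1}+N'+2+p_k+C_0k$. Define $f$ by (2.2), with

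$$
I_k=(K_{k-2},K_k]\cap\mathbb N,\qquad M_k=(k+1)^3K_{k+1}\qquad(k\ge k_0).
$$

We have $0\in\Omega\subset\mathbb Re_0$ and $f(ae_0)\ge a$ for $a>0$. Thus $\Omega\subset\{a\le0\}$ and $P_\Omega u=0$. For large $k_0$, moreover,

$$
\|y\|\le U,\quad\|\Pi_ky\|\ge1+1/k\quad\Longrightarrow\quad h(y)>\max\{f_0(y),0\}.\tag{4.4}
$$

It remains to specify the selection. Suppose that $h(y)\le0$, that $\omega(y)\neq0$ has argument $\theta\in[0,1)$, and that the $\ell^2$-component of $y$ is nonnegative, nonzero and finitely supported. Let $j$ be one more than the largest index in that support. Select

$$
s(y)=\nabla g\quad\text{if }\theta<\phi,\qquad s(y)=\nabla g-\|\nabla g\|e_j\quad\text{if }\theta\ge\phi .
$$

Both vectors are subgradients, by (4.3).

We show inductively that cycle $k\ge k_0$ begins at a point $(a,v)$ satisfying

$$
\begin{gathered}
U/2\le a\le U,\qquad v\in\ell^2_+,\qquad\operatorname{supp}v\subset[1,K_{k-1}],\\
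1\le\|v\|\le1+4/k,\qquad|v|_{K_{k-2}}\le1/k .
\end{gathered}\tag{4.5}
$$

Start from $x_1=(U/2,e_{K_{k_0-1}})$. The three phases will take at most $N'$, $p_k$ and $C_0k$ steps. Each step preserves nonnegativity and raises the largest index of the support by at most one, apart from one extra coordinate in the first phase. So all supports in cycle $k$ lie in $[1,K_k]$.

*Step 2: the first phase.* Take $\alpha_n=4/k$, and end the phase with the first step at which $\arg\omega(y_n)\ge\phi$. Before that step, $G$ changes only $a$ and $v(1)$.

By the locality in Lemma 2.6(a), these changes cannot reach any $I_j$ within $N'$ steps. Comparing with the iteration in which $G$ is replaced by $I$, we get

$$
\|\Pi_jy_n\|\le(1-4/k)(1+4/k)\le1\qquad\text{for every }j .
$$

So $h(y_n)\le0$, and the selection above applies.

The total effect of $A$ and of the anchor over $N'$ steps is $o(1)$. Up to this error, (4.3) shows that each step before the last multiplies $\omega$ by

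$$
\zeta=1-\frac{t}{1+iN},\qquad\text{where}\quad|\zeta|=1-O(N^{-2}),\quad\arg\zeta=t/N+O(N^{-3}).
$$

The phase therefore ends within $N'$ steps. Its last step moves the iterate by $O(1/N)+o(1)$ and creates a coordinate of size at least $t/(8N)$ beyond $K_{k-2}$. The resulting point $(a',v')$ satisfies

$$
\begin{gathered}
a'=a\cos\phi+O(1/N)+o(1),\qquad\|v'\|^2=1+a^2\sin^2\phi+O(1/N)+o(1),\\
|v'|_{K_{k-2}}<3/4,\qquad\|v'\|^2-|v'|_{K_{k-2}}^2\ge1+(t/(8N))^2-o(1).
\end{gathered}\tag{4.6}
$$

*Step 3: the second phase.* Take $p_k$ steps with $\alpha_n=1/(k^3p_k)$. We prove by induction that all are barrier steps.

As long as this holds, $|v_n|_{K_{k-2}}$ does not increase, by Lemma 2.6(b). So only barrier indices $j\ge k-1$ can occur, and these steps have total length at most $K_k/M_{k-1}=k^{-3}$. Since $S$ is nonexpansive, $x_n$ stays within $O(k^{-3})$ of the $S$-orbit of $(a',v')$. By Lemma 2.6(a), (c) and (4.6),

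$$
\|\Pi_ky_n\|^2\ge(1-4\eta)^2\|v'\|^2-|v'|_{K_{k-2}}^2-o(1)\ge1+(t/(8N))^2-o(1).
$$

Hence (4.4) applies and continues the induction. The endpoint $(a'',v'')$ satisfies

$$
a''=a'+o(1),\qquad\|v''\|=\|v'\|+o(1),\qquad\|Av''\|+|v''|_{K_{k-1}}=O(k^{-3}).\tag{4.7}
$$

*Step 4: the third phase.* Take $\alpha_n=1/k$ until $\|v_n\|\le1+3/k$. Suppose that the first $j\le C_0k$ steps of this phase are barrier steps. Their indices are again at least $k-1$, so their total length is at most $k^{-3}$.

Apart from the barrier displacement, each step sends $v$ to $(1-t/k)(I-\sigma A)v$ for a fixed $\sigma\in[0,1]$. Homogeneity, nonexpansiveness and (4.7) give, after these $j$ steps,

$$
a_n=U-\chi(U-a''),\qquad v_n=\chi v''+O(k^{-2}),\qquad\chi=(1-t/k)^j .
$$

If still $\|v_n\|>1+3/k$, then

$$
\|\Pi_ky_n\|\ge(1-1/k)(1+3/k)-O(k^{-2})\ge1+1/k .
$$

By (4.4), the next step is also a barrier step. Since $\|v''\|\le U$, the phase ends within $C_0k$ steps.

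At its end, $1\le\|v_n\|\le1+3/k$ and $|v_n|_{K_{k-1}}=O(k^{-2})$. In particular, $\chi=1/\|v''\|+O(1/k)$. By (4.6) and (4.7),

$$
a_n=\Phi(a)+O(1/N)+o(1)\ge\Phi(U/2)-O(1/N)-o(1)\ge U/2 .
$$

This establishes (4.5) for cycle $k+1$.

In cycle $k$ we have $\alpha_n\le4/k$, with equality at least once. Therefore (c1) holds. Throughout every cycle $a_n\ge U/4$, while $\Omega\subset\{a\le0\}$. So no weak cluster point belongs to $\Omega$. □

**Remark** The results compare with [4] as follows.

1. For $T=G$ on the whole space, Theorem 3.1 replaces the demiclosedness hypothesis of [4, Theorem 3.1] by $\operatorname{dist}(u,\Omega)<2\rho(f)$. For $\beta\in(0,1)$, the example in Theorem 4.2 satisfies every other hypothesis of that theorem.

2. When $2<U<2\sqrt2$, deleting $A$ from that example makes the iterates converge strongly to $P_{L_0}u$, by Corollary 3.3. The forward step itself is thus responsible for the smaller threshold.

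3. Theorems 3.2 and 4.1 determine the best constant $\sqrt{8/(1-\beta)}$ for every $\beta\in[0,1)$ among functions with $\inf f<0$. Among all functions, they determine it for $0\le\beta\le1/17$. For larger $\beta$ we prove only that it lies between $\sqrt{17/2}$ and $\sqrt{8/(1-\beta)}$.

4. We do not decide the cases of equality. Both examples use a particular subgradient selection, and Theorem 4.2 also uses a particular sequence $\{\alpha_n\}$.
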